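# Concurrent Thompson Sampling in Finite-Horizon MDPs: Regret Bounds from Hoeffding's Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that learn one finite-horizon MDP by posterior sampling and pool their data after each episode. The MDP is time-homogeneous, with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$, and each agent takes $T$ steps. Chen et al. (NeurIPS 2022) gave two Bayesian regret bounds for this setting. We derive both from one inequality that compares two posterior draws, using no concentration result other than Hoeffding's lemma. The total regret is $\tilde O(HS\sqrt{AnT})+nH^2SA$ under every prior. It is $\tilde O(H\sqrt{SAnT})+nH^2SA$ when the prior makes the transition rows independent of each other and of the rewards, whether or not they are Dirichlet. The additive term also arises in the original proofs, and we show that the condition on $n$ used there to discard it is insufficient. We do not reprove the original infinite-horizon bounds, and we give a counterexample to the one for general priors.

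## 1 Introduction

In concurrent reinforcement learning, several agents act in copies of an unknown environment and learn from a common data set. Posterior sampling for reinforcement learning (PSRL) extends readily to this setting: each agent draws a model from the shared posterior and acts optimally for it. Chen, Dong, Bai, Dimakopoulou, Xu and Zhou [3] analyzed this algorithm and obtained per-agent regret whose leading term decays as $1/\sqrt n$. Their main finite-horizon result, Theorem 3.1, covers arbitrary priors. Their Theorem 3.2 saves a factor $\sqrt S$ under independent Dirichlet priors.

The two theorems were proved with different tools. The first uses confidence sets for rewards and transitions, an $\ell_1$ deviation inequality, and a separate account of failure events. The second imports a transition concentration lemma that rests on Gaussian–Dirichlet stochastic dominance. We show that one elementary lemma suffices for both.

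### 1.1 Our Contributions

Our basic estimate is Lemma 4.2. After $N$ visits to a state–action pair, two posterior draws agree on the mean of a bounded test function to within about $1/\sqrt N$. Its proof is Hoeffding's lemma followed by Cauchy–Schwarz. Each regret bound then follows by writing the sampled value function as a mixture of test functions.

- **General priors.** The test functions are the reward and the indicators of sets of states. Section 4 contains the whole proof. It has no confidence sets, failure events or confidence parameter, and it treats rewards and transitions together.
- **Priors with independent rows.** Putting one true transition row into the sampled model gives another posterior draw. The test functions may therefore depend on the rest of the sample, and far fewer are needed. Section 5 obtains the Dirichlet bound this way, with no property of the Dirichlet distribution and no variance analysis.

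Section 6 explains, by two examples, why we keep an additive term and why we treat only the finite-horizon case. The proofs do not depend on it.

### 1.2 Related Work

**Posterior sampling.** The general-prior proof in [3] follows the single-agent proof of Osband, Russo and Van Roy [9]. That proof combines the posterior sampling identity of Russo and Van Roy [13] with the confidence sets and visit counting of UCRL2 [5]. We keep the identity, the Bellman telescoping and the counting, and replace the probabilistic part. Testing against all subsets of states is the idea behind the inequality of Weissman et al. [15]. Bounding an expected maximum by exponential moments is standard [2].

**Removing the factor $\sqrt S$.** The obstacle is that a sampled value function depends on the sampled row against which it is integrated. A bound uniform over all value vectors must lose $\sqrt S$ [12]. The proof in [3] delegates this point to Lemma 3 of Osband and Van Roy [11], which we do not use.

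Goo and Hong [4] recently proved the single-agent bound $\tilde O(H\sqrt{SAT}+S^2AH^2)$ for arbitrary priors, even for time-inhomogeneous models. Our results do not imply theirs. Like them, we compare the sampled and true models through the empirical law. Their proof then needs Bernstein-type confidence sets, three cumulative variance bounds and a self-bounding inequality. For independent rows we need none of these, and we incur no $S^2$ term.

**Leave-one-out arguments.** Freezing the value at one state is the absorbing-MDP device of Agarwal, Kakade and Yang [1], and a state–action version appears in [8]. Yin and Wang [16] discuss the finite-horizon case, where a direct cover has about $H^H$ points, and they record that optimal values are monotone in the period. We combine this monotonicity with classical chaining for monotone functions [14]. We are not aware of an earlier use of this combination, or of the row swap, in the analysis of PSRL.

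## 2 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$. An MDP $M$ assigns to each pair $x=(s,a)$ a reward law $R^M_x$ on $[0,1]$ and a *transition row* $P^M_x$, which is a law on $\mathcal S$. Neither depends on the period.

A visit to $x$ produces an *outcome* $(r,s')$ with law $M_x=R^M_x\otimes P^M_x$. We write $M_xg$ for the mean of a function $g(r,s')$. The reward $r$, and any function of the next state, are regarded as functions of the outcome. The optimal values satisfy

$$
V^M_{H+1}=0,\qquad Q^M_h(x)=M_x\big(r+V^M_{h+1}\big),\qquad V^M_h(s)=\max_a Q^M_h(s,a). \tag{2.1}
$$

In particular, $0\le V^M_{h+1}\le H-1$ for $h\in[H]=\{1,\dots,H\}$.

The true MDP $M^*$ is drawn from a known prior $\phi$. Each of $n$ agents plays $K$ episodes of length $H$ in $M^*$, starting from a fixed initial law $\rho$. As in the proofs of [3], $T=KH$ counts the steps of one agent. Let $\mathcal H_k$ be the observations of all agents before episode $k$, and let $N_k(x)$ be the number of visits to $x$ in $\mathcal H_k$. If agent $p$ receives reward $r^p_{kh}$ in period $h$ of episode $k$, then

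$$
\operatorname{BayesRegret}=\sum_{k=1}^K\sum_{p=1}^n\mathbb E\Big[\rho V_1^{M^*}-\sum_{h=1}^H r^p_{kh}\Big].
$$

Throughout, $L=\log(SAnT)$.

## 3 Finite-Horizon Concurrent PSRL

**Algorithm 1 (Concurrent PSRL [3]).** In each episode $k=1,\dots,K$:

1. Each agent $p$ uses fresh randomness to draw $M^{kp}\sim\phi(\cdot\mid\mathcal H_k)$.
2. In each period $h$, it plays an action that maximizes $Q_h^{M^{kp}}$ at its current state.
3. The $n$ trajectories are added to the history.

**Theorem 3.1 (Regret under a general prior).** *In the setting of Section 2, for every prior $\phi$ and all $n,K,H\ge1$, Algorithm 1 satisfies*

$$
\operatorname{BayesRegret}\le 4H\sqrt{SAnT(S+L)}+nH^2SA.
$$

We say that $\phi$ has *independent rows* if the rows $P^{M^*}_x$ are mutually independent and jointly independent of the reward laws. Independent Dirichlet rows with any parameters, together with an independent reward prior, are an example.

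**Theorem 3.2 (Regret under independent rows).** *If, in addition, $\phi$ has independent rows, then*

$$
\operatorname{BayesRegret}\le 18H\sqrt{SAnTL}+nH^2SA.
$$

The per-agent regret is therefore $\tilde O(HS\sqrt{AT/n})$ once $T\ge nH^2A$. With independent rows it is $\tilde O(H\sqrt{SAT/n})$ once $T\ge nH^2SA$.

**Comparison with [3].** Before discarding additive terms, Appendices D and E of [3] arrive, respectively, at

$$
2H\sqrt{70S^2AnTL}+2nH^2SA+\tfrac4{15}H
$$

and

$$
4(H+1)\sqrt{SAnT\log(4SAnT)}+2nH(H+1)SA+2SA+1.
$$

The bound in Theorem 3.1 is smaller than the first expression whenever $SAnT\ge2$. The bound in Theorem 3.2 is at most an absolute constant times the second, and it holds for more priors.

## 4 Proof under a General Prior

### 4.1 Decomposition of the Regret

Write $V^{kp}_h=V^{M^{kp}}_h$ and define

$$
\Delta_{kpx}(g)=\sqrt{N_k(x)}\,\big(M^{kp}_x-M^*_x\big)g,\qquad
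Z=\max_{k,p,x,h}\Delta_{kpx}\big(r+V^{kp}_{h+1}\big).
$$

Since $N_1(x)=0$, we have $Z\ge0$.

**Lemma 4.1 (Reduction to one maximum).** $\operatorname{BayesRegret}\le 2\sqrt{SAnT}\;\mathbb EZ+nH^2SA$.

*Proof.* Fix $k,p$. Write $V_h=V_h^{kp}$, and let $x_h=(s_h,a_h)$ and $r_h$ describe the agent's trajectory. Since $M^{kp}$ and $M^*$ have the same law, the expected regret of this episode is

$$
\mathbb E\Big[V_1(s_1)-\sum_h r_h\Big]
=\mathbb E\sum_h\big[V_h(s_h)-r_h-V_{h+1}(s_{h+1})\big]
=\mathbb E\sum_h\big(M^{kp}_{x_h}-M^*_{x_h}\big)(r+V_{h+1}).
$$

The last step holds because $a_h$ attains the maximum in (2.1), and because $(r_h,s_{h+1})$ has law $M^*_{x_h}$ given $M^*$, $M^{kp}$ and $x_h$.

Regard each term in the last sum as the cost of one visit. List the visits to a pair $x$ in lexicographic order of $(k,p,h)$. The first $nH$ visits cost at most $H$ each. An episode contains $nH$ visits in all, so if visit number $nH+j$ occurs in episode $k$, then $N_k(x)\ge j$. That visit costs at most $Z/\sqrt j$.

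The total cost at $x$ is thus at most $nH^2+2Z\sqrt{N_{K+1}(x)}$. Sum over $x$ and use $\sum_x\sqrt{N_{K+1}(x)}\le\sqrt{SAnT}$. ∎

### 4.2 The Key Lemma

Call a random MDP $M$ a *posterior draw at episode $k$* if $(\mathcal H_k,M)$ has the same law as $(\mathcal H_k,M^*)$. Both $M^*$ and $M^{kp}$ are posterior draws.

A *test* is a fixed measurable rule that assigns to each MDP $M$ a $[0,1]$-valued function $g^M$ of the outcome. Theorem 3.1 needs only tests that ignore $M$.

We use **Hoeffding's lemma** [2, Lemma 2.2]: if $X\in[0,1]$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Lemma 4.2 (Two posterior draws).** *Fix $k$, $x$ and a test. Let $M,M'$ be posterior draws at episode $k$, not necessarily independent, such that $g^M=g^{M'}$. Then $Y=\sqrt{N_k(x)}\,(M_x-M'_x)g^M$ satisfies*

$$
\mathbb Ee^{\lambda Y}\le nT\,e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{4.1}
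$$

*Moreover, any random variables $Y_1,\dots,Y_J$ that obey (4.1) satisfy*

$$
\mathbb E\max_iY_i\le\sqrt{2\log(nTJ)}. \tag{4.2}
$$

*Proof.* Given $M^*$, generate i.i.d. outcomes $o_1,o_2,\dots$ from $M^*_x$ in advance, and give $o_i$ to the $i$th visit to $x$. This does not change the law of the process (compare [7, §4.6]). Put $D_0=0$ and

$$
D_m(M)=\frac1{\sqrt m}\sum_{i=1}^m\big(M_xg^M-g^M(o_i)\big).
$$

Let $N=N_k(x)$, so that $N<nT$. The variable $D_N(M)$ is a function of $(\mathcal H_k,M)$. Hence, for any posterior draw $M$ and any real $\lambda$,

$$
\mathbb Ee^{\lambda D_N(M)}=\mathbb Ee^{\lambda D_N(M^*)}\le\sum_{m=0}^{nT-1}\mathbb Ee^{\lambda D_m(M^*)}\le nT\,e^{\lambda^2/8},
$$

by Hoeffding's lemma applied conditionally on $M^*$. Since $g^M=g^{M'}$, the observations cancel in $D_N(M)-D_N(M')$, which therefore equals $Y$. Cauchy–Schwarz and the last display at $\pm2\lambda$ give (4.1).

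For (4.2), Jensen's inequality gives $e^{\lambda\mathbb E\max_iY_i}\le\sum_i\mathbb Ee^{\lambda Y_i}\le nTJe^{\lambda^2/2}$. Take logarithms and optimize over $\lambda>0$. ∎

### 4.3 Proof of Theorem 3.1

Let $\mathcal G$ consist of the reward $r$ and the indicators of subsets of $\mathcal S$, so that $|\mathcal G|=2^S+1\le e^{2S}$. Every $V:\mathcal S\to[0,H-1]$ satisfies

$$
r+V=r+\int_0^{H-1}\mathbf 1\{V>t\}\,dt.
$$

This is a mixture of members of $\mathcal G$ with total weight $H$, so by linearity

$$
Z\le H\max_{k,p,x,\;g\in\mathcal G}\Delta_{kpx}(g).
$$

Each of these $J=KnSA|\mathcal G|$ variables obeys (4.1), with $M=M^{kp}$ and $M'=M^*$. Since $\log(nTJ)\le2(S+L)$, inequality (4.2) gives $\mathbb EZ\le2H\sqrt{S+L}$. Lemma 4.1 completes the proof. ∎

## 5 Proof under Independent Rows

We use the same two lemmas with a different second draw $M'$ and a different mixture.

### 5.1 Useful Lemmas

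**Lemma 5.1 (Row swap).** *Suppose $\phi$ has independent rows. Fix $k,p,x$, and obtain $M'$ from $M^{kp}$ by replacing its transition row at $x$ with $P^{M^*}_x$. Then $M'$ is a posterior draw at episode $k$.*

*Proof.* Write $M^*=(\theta,\eta)$, where $\theta=P_x^{M^*}$ and $\eta$ is the rest of the model. Let $N_k(x,s')$ count the transitions from $x$ to $s'$ in $\mathcal H_k$. Keeping the algorithm fixed, the law of $\mathcal H_k$ in the model $(\theta,\eta)$ has density

$$
\prod_{s'}\big(S\,\theta(s')\big)^{N_k(x,s')}
$$

with respect to its law in the model $(\text{uniform},\eta)$. The density does not involve $\eta$, and the reference law does not involve $\theta$. Since $\theta$ and $\eta$ are independent under the prior, they remain independent given $\mathcal H_k$.

Given $\mathcal H_k$, the part $\eta^{kp}$ of the sample has the same law as $\eta$ and is also independent of $\theta$. So $M'=(\theta,\eta^{kp})$ has the posterior law. ∎

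The next lemma is deterministic.

**Lemma 5.2 (Value expansion).** *Fix $x$. There are sets of tests $\mathcal G_{x,0},\mathcal G_{x,1},\dots$ with $|\mathcal G_{x,j}|\le H^{2^j}$ such that:*

1. *each test returns a function of the next state only, and does not use $P^M_x$;*
2. *for every $M$ and $h\in[H]$, there are $g_j\in\mathcal G_{x,j}$ with $V^M_{h+1}=H\sum_{j\ge0}2^{-j}g_j^M$.*

*Proof.* For $u=(u_2,\dots,u_H)\in[0,H)^{H-1}$, run the recursion (2.1) for $h=H,\dots,2$ with $Q_h(x)$ overwritten by $u_h$. Call the resulting values $W^u_h$, with $W^u_{H+1}=0$. They do not use $P^M_x$. Backward induction gives $0\le W^0_h\le H-h+1$ and, coordinatewise,

$$
0\le u-v\le c\quad\Longrightarrow\quad0\le W^u_h-W^v_h\le c. \tag{5.1}
$$

Let $[u]_j$ denote $u$ rounded down to multiples of $H2^{-j}$. Let $U_j$ be the set of nonincreasing sequences in $[0,H)^{H-1}$ whose entries are such multiples. A member of $U_j$ is determined by how many times it takes each of the $2^j-1$ positive values, so $|U_j|\le H^{2^j-1}$. Define

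$$
\mathcal G_{x,0}=\Big\{\tfrac1HW^0_{h+1}:h\in[H]\Big\},\qquad
\mathcal G_{x,j}=\Big\{\tfrac{2^j}H\big(W^v_{h+1}-W^{[v]_{j-1}}_{h+1}\big):h\in[H],\ v\in U_j\Big\}\quad(j\ge1).
$$

These sets have the stated sizes and satisfy item 1. Their members take values in $[0,1]$ by (5.1), because $0\le v-[v]_{j-1}\le H2^{-j}$ for $v\in U_j$.

Now take $u_h=Q^M_h(x)$, so that $W^u=V^M$. This sequence is nonincreasing, because $V^M_H\ge0=V^M_{H+1}$ and (2.1) applies the same monotone map in every period. Hence $[u]_j\in U_j$ and $[u]_0=0$. Choose the test indexed by $h$ at level $0$, and by $h$ and $v=[u]_j$ at each level $j\ge1$. The partial sums in item 2 telescope to $W^{[u]_j}_{h+1}$, which tends to $V^M_{h+1}$ by (5.1). ∎

### 5.2 Proof of Theorem 3.2

Set

$$
Z_{\rm rew}=\max_{k,p,x}\Delta_{kpx}(r),\qquad
Z_j=\max_{k,p,x,\;g\in\mathcal G_{x,j}}\Delta_{kpx}\big(g^{M^{kp}}\big).
$$

These variables are nonnegative, and Lemma 5.2 gives $Z\le Z_{\rm rew}+H\sum_{j\ge0}2^{-j}Z_j$.

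Fix $k,p,x$ and $g\in\mathcal G_{x,j}$. Let $M=M^{kp}$, and let $M'$ be the posterior draw from Lemma 5.1. The test does not use the swapped row, so $g^M=g^{M'}$. It returns a function of the next state only, so $M'_xg^M=M^*_xg^M$. Thus $\Delta_{kpx}(g^M)$ is exactly the variable $Y$ of Lemma 4.2.

Since

$$
nT\cdot KnSA\cdot H^{2^j}\le(n^2T^2SA)^{2^j}\le e^{2^{j+1}L},
$$

inequality (4.2) gives $\mathbb EZ_j\le2\cdot2^{j/2}\sqrt L$. For the fixed test $r$, with $M'=M^*$, it gives $\mathbb EZ_{\rm rew}\le2\sqrt L$. Therefore

$$
\mathbb EZ\le2\sqrt L\Big(1+H\sum_{j\ge0}2^{-j/2}\Big)=2\sqrt L\,\big(1+(2+\sqrt2)H\big)\le9H\sqrt L.
$$

Lemma 4.1 completes the proof. ∎

## 6 Limits of the Original Statements

### 6.1 The Additive Term

Appendix D of [3] discards the term $2nH^2SA$ under the condition $n\le O(S^2ATL)$. A standard combination lock shows that this condition is too weak.

**Proposition 6.1 (Many agents, few episodes).** *There are instances with $n=S^2AT$ on which the Bayesian regret of Algorithm 1 is not $\tilde O(HS\sqrt{AnT})$.*

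*Proof.* For an integer $m\ge2$, take states $1,\dots,m^2$ and two absorbing states, a goal and a trap. Take two actions, $H=2m^2$, $K=m$ and $n=S^2AT=O(m^7)$. Episodes start at state $1$.

The prior draws a uniform word $w\in\{0,1\}^{m^2}$. At state $i$, action $w_i$ leads to $i+1$, or to the goal if $i=m^2$. The other action leads to the trap. The reward is $1$ at the goal and $0$ elsewhere, so the optimal return is $H/2$.

Let $b_k$ be the largest numbered state visited before episode $k$, with $b_1=0$. Given $\mathcal H_k$, the letters of $w$ beyond position $b_k$ are uniform and independent of the agents' policies. Each agent therefore reaches state $b_k+m$ with probability at most $2^{1-m}$. With probability at least $1-Kn2^{1-m}=1-o(1)$, we have $b_{K+1}\le m(m-1)$, and no reward is ever collected.

The regret is thus at least $(\frac12-o(1))nT$. On the other hand, $HS\sqrt{AnT}=Hn=nT/m$ and $L=O(\log m)$. ∎

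### 6.2 The Infinite-Horizon Case

The average-reward algorithm of [3] (Algorithm 2, restated there as Algorithm 4) follows a gain-optimal policy of a posterior sample throughout an epoch. It starts a new epoch only when the count of a pair just visited is at least twice its value at the start of the current one. Regret is measured against $nT\lambda^*$, where $\lambda^*$ is the optimal gain.

Theorem 4.1 of [3] asserts Bayesian regret $\tilde O(DS\sqrt{ATn})$ for general priors, where $D$ is the diameter. Osband and Van Roy [10] observed that the posterior sampling identity can fail when it is weighted by data-dependent epoch lengths. For this algorithm the regret bound itself fails.

**Proposition 6.2 (Doubling epochs).** *For $n=1$ and $S=A=2$, there is a prior supported on MDPs of diameter at most $2$ under which this algorithm has Bayesian regret at least $T^{2/3}/60$ for every $T\ge1$.*

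*Proof.* The states are $0$ and $1$, the initial state is $0$, and the reward equals the current state. From either state, action $a$ leads to state $1$ with probability $1/2$, and action $b$ does so with probability $q$. Under the prior, $q=3/4$ with probability $0.1$, and $q=1/4$ otherwise. Action $a$ alone ensures diameter at most $2$.

A sample with $q=1/4$ prescribes action $a$ in both states, and playing $a$ leaves the posterior unchanged. While only $a$ is played, each completed epoch either doubles one of two counts or makes it positive. So at most $3+2\log_2T$ epochs begin by time $T$. Conditionally on the true value being $q=3/4$, the agent therefore plays only $a$ with probability at least

$$
0.9^{\,3+2\log_2T}\ge0.729\,T^{-1/3}.
$$

The first step has regret $\lambda^*\ge1/2$. Given $q$ and the preceding action, each later step has nonnegative expected regret, equal to $1/4$ when $q=3/4$ and that action is $a$. The Bayesian regret is thus at least $0.1\cdot0.729\,T^{-1/3}\cdot T/4\ge T^{2/3}/60$. ∎

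We make no claim about Theorems 4.2 and B.1 of [3], its other infinite-horizon results.

## 7 Conclusion

Both finite-horizon bounds for concurrent PSRL follow from one exponential moment inequality for two posterior draws. The bounds differ only in how the sampled value function is expanded into tests. The $\sqrt S$ saving in Theorem 3.2 uses only the independence of the rows. We have not optimized the dependence on $H$, and the best possible additive term remains to be determined.
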